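# Minimax Regret for Average Cost Control with Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast an average cost Markov decision problem can be learned along a single trajectory when differential costs are approximated with $K$ indicator basis functions. Regret is measured against the smallest average cost that these functions certify through Bellman's inequality, with weights in $[0,H]$. If $H$ bounds the span of the optimal differential costs, this benchmark exceeds the optimal average cost by at most twice the maximum-norm approximation error. For costs in $[0,1]$, $K\ge32$, known $H\ge1$, and a known duration $T\ge 8KH$, we prove that the minimax regret is

$$\min\left\{T,\ (KH^2T^2)^{1/3},\ K\sqrt{HT}\right\}$$

up to logarithmic factors. No restriction is placed on the number of states or on mixing times. The second term is attained by greedy temporal–difference learning with restarts, and the third by a variant whose computation is exponential in $K$. The lower bound applies to all algorithms, so the look–up table rate $\sqrt{KHT}$ is unattainable for this benchmark. It relies on problems with nonzero approximation error.

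## 1 Introduction

Average cost temporal–difference learning (Tsitsiklis and Van Roy, 1997), a variant of the method of Sutton (1988), fits a combination of $K$ basis functions to the differential cost function of a Markov chain. It uses one trajectory and no discount factor. Tsitsiklis and Van Roy proved that it converges, and bounded the error of the limit in terms of a mixing factor. They also found that it still converges when the estimate of the average cost is frozen at a wrong value.

Differential costs are approximated in order to choose actions, in the hope that a large problem with $K$ good basis functions is no harder than a problem of size $K$. For a look–up table with $K$ entries and differential costs of span $H$, the optimal regret over $T$ steps is $\sqrt{KHT}$, up to logarithms and lower order terms (Jaksch et al., 2010; Zhang and Ji, 2019; Boone and Zhang, 2024). We ask whether this rate survives approximation, and whether any method makes better use of the data than temporal–difference learning.

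We answer both questions for basis functions that are indicators of the cells of a partition. Some restriction is needed, since general linear architectures can require exponentially many samples even when they are exact (Weisz et al., 2021). Our benchmark is the best average cost that the basis functions can certify. Under the parameter restrictions stated in the abstract, and ignoring logarithmic factors, the results are as follows.

1. Greedy temporal–difference learning with a frozen average cost estimate, restarted when the estimate is revised, has regret at most $(KH^2T^2)^{1/3}$.

2. A second algorithm, driven by the same temporal differences, has regret at most $K\sqrt{HT}$. It takes time and memory exponential in $K$.

3. No algorithm improves on the smallest of these two bounds and $T$. Thus the time needed to come within $\epsilon$ of the benchmark is
$$\frac{KH}{\epsilon^2}\,\min\left\{\frac H\epsilon,\ K\right\}.$$
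The first factor is the time needed with a look–up table. Temporal–difference learning is minimax optimal whenever $K\ge H/\epsilon$.

4. If the optimal differential costs have span at most $H$ and can be approximated to within $\Delta$, both upper bounds hold relative to the optimal average cost plus $2\Delta$. For fixed $H$ and $0<\Delta\le1/8$, with any number of actions allowed, neither the factor 2 nor the dependence on $K$ and $T$ can be improved.

The closest earlier work concerns optimistic Q–learning with aggregation. Building on the performance bounds of Van Roy (2006), Dong et al. (2019) obtained square–root regret for finite horizon problems, plus a loss proportional to the approximation error. For average reward, Dong et al. (2022) obtained regret of order $T^{4/5}$, and noted that $T^{2/3}$ is possible when $T$ is known, as in the look–up table analysis of Wei et al. (2020). They regarded $\sqrt T$ as unattainable in their formulation without exponentially large terms. Their agent is not given $H$, and their error measure involves discounted values, so the settings are not identical. He et al. (2024) obtained $\sqrt T$ regret for a range of architectures under exact representation. The exponent $2/3$ in our first result is therefore familiar. What is new is that it is necessary over a long range of $T$, and that $\sqrt T$ is possible afterwards with no additional approximation loss.

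Our benchmark is a guaranteed value in a game where an opponent picks the state within each cell, a view of aggregation found in Givan et al. (2000) and Petrik and Subramanian (2014). Regret against the value of a game was studied by Wei et al. (2017) for average payoffs with an observed opponent. For finite horizons with an unobserved opponent, Tian et al. (2021) obtained $T^{2/3}$, and Appel and Kosoy (2025) obtained $\sqrt T$ by an inefficient method.

Section 2 sets up the problem. Section 3 states and proves the main theorem. Section 4 relates it to approximation error, and Section 5 discusses its scope.

## 2 Average Cost Control with Aggregation

Consider a Markov decision problem with finitely many states and actions. Action $u$ at state $i$ costs $g(i,u)\in[0,1]$ and leads to state $j$ with probability $p_{ij}(u)$. The initial state is part of the problem. We assume nothing about recurrence or mixing.

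**Assumption 1** *The basis functions $\phi_1,\ldots,\phi_K$, with $K\ge2$, are the indicators of the cells of a partition of the state–action pairs. Some cells may be empty.*

Let $k(i,u)$ be the cell containing $(i,u)$. A weight vector $r\in\Re^K$ assigns the value $r(k(i,u))$ to this pair. We write

$$J_r(i)=\min_u r(k(i,u)),$$

and call a minimizing action *greedy* for $r$. We say that $r$ *certifies* a scalar $\mu$ if

$$g(i,u)+\sum_j p_{ij}(u)J_r(j)\le \mu+r(k(i,u))\qquad\text{for all }(i,u). \tag{1}$$

Summing (1) along a trajectory shows that a greedy policy then has average cost at most $\mu$. Given $H\ge1$, let $\mu_H$ be the smallest scalar certified by a vector in $[0,H]^K$, and let $r^*$ be such a vector. These exist by compactness, and $0\le\mu_H\le1$. For a look–up table with optimal differential costs of span at most $H$, the number $\mu_H$ is the optimal average cost (see Section 4).

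A learning algorithm is given $K$, $H$, and $T$. At time $t$ it observes the state $i_t$, the available actions, and their cells. It chooses $u_t$ and observes $g_t=g(i_t,u_t)$. It may randomize and use unlimited memory. We write $k_t=k(i_t,u_t)$, and let $\mathcal F_t$ denote the history up to and including the choice of $u_t$. The *regret* is

$$E\left[\sum_{t=0}^{T-1}g_t\right]-T\mu_H .$$

*Greedy temporal–difference learning* has two parameters, an average cost estimate $\mu$ and a step size $\gamma$. It starts from $r_0=0$, chooses $u_t$ greedy for $r_t$, and sets

$$d_t=g_t-\mu+J_{r_t}(i_{t+1})-r_t(k_t), \tag{2}$$

$$r_{t+1}=r_t+\gamma d_t\,\phi(i_t,u_t), \tag{3}$$

where $\phi=(\phi_1,\ldots,\phi_K)$. This is the fixed–estimate algorithm of Tsitsiklis and Van Roy (1997, Section 5) with $\lambda=0$, combined with a minimization over actions as in Schwartz (1993). With a single state, it is the aspiration level rule of Gilboa and Schmeidler (1996).

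## 3 Main Result

**Theorem 1** *There are absolute constants $c_1,c_2>0$ such that the following hold under Assumption 1, for all $K\ge32$, $H\ge1$, and $T\ge8KH$.*

*(a) Greedy temporal–difference learning, with a suitable step size and the restarts of Subsection 3.5, has regret at most $c_1(KH^2T^2)^{1/3}\log T$ on every problem.*

*(b) The algorithm of Subsection 3.4, with a suitable accuracy parameter and the same restarts, has regret at most $c_1K\sqrt{HT}\log^2T$ on every problem.*

*(c) Every algorithm has regret at least*

$$\frac{c_2}{\log K}\min\left\{T,\ (KH^2T^2)^{1/3},\ K\sqrt{HT}\right\}$$

*on some problem. This problem can be chosen so that each state has at most two actions, each cell consists of a group of states with one action, and $\mu_H$ equals the optimal average cost.*

Regret never exceeds $T$, so these bounds match up to logarithmic factors. The last two terms cross at $T=K^4/H$.

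### 3.1 Preview of Proof

We first analyze both algorithms with a fixed estimate $\mu$ slightly above $\mu_H$. Temporal differences telescope, so their sum is essentially the cost incurred in excess of $\mu$. In Equation (3), this sum is also the sum of the weights divided by $\gamma$. It is therefore enough to bound the weights from above.

The second algorithm keeps a measure on candidates for $r^*$. If $r-r^*$ is largest in cell $k$, then the temporal differences of $r$ in that cell have nonpositive mean. We choose $r$ so that each cell plays this role for a fraction $1/K$ of the measure. Excess cost, wherever it occurs, is then evidence against that fraction of the candidates.

For the lower bound, we build a problem in which the best of about $K$ choices changes repeatedly. One weight vector certifies the optimal cost throughout, because the weight of a choice records the next time at which it will be best. Each change uses up only $O(\log K)$ cells, but forces a new search through all the choices.

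### 3.2 Preliminaries

Fix an accuracy $\epsilon\in(0,1]$, and define

$$\Lambda=\log(2KT^3),\qquad \kappa=\frac{\epsilon}{3H},\qquad \psi(x)=x-\kappa x^2 .$$

Note that $\Lambda>1$. On $[0,H]$ we have $0\le\psi\le H$ and $1/3\le\psi'\le1$. The curvature of $\psi$ will absorb variance, replacing the total variance argument of Azar et al. (2013).

**Lemma 1** *If $c\in[-1,1]$, $x,y\in[0,H]$, and $d=c+y-x$, then*

$$c-\epsilon+\psi(y)-\psi(x)\le\psi'(x)d-\frac\kappa2d^2 .$$

**Proof:** Expanding gives

$$c+\psi(y)-\psi(x)=\psi'(x)d+2\kappa xc-\kappa(y-x)^2 .$$

Now use $(y-x)^2\ge d^2/2-1$ and $2\kappa H+\kappa\le\epsilon$. **q.e.d.**

We use the maximal inequality for nonnegative supermartingales: the probability of ever reaching $a$ times the initial value is at most $1/a$.

**Lemma 2** *Let $X_t$ be $\mathcal F_{t+1}$–measurable, with $|X_t|\le1/2$ and $E[X_t\mid\mathcal F_t]\le0$. For any stopping time $s$, the probability that $\sum_{t=s}^{N-1}(X_t-X_t^2)\ge\Lambda$ for some $N$ is at most $e^{-\Lambda}$.*

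**Proof:** The product $\prod_{t=s}^{N-1}(1+X_t)$ is a nonnegative supermartingale, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. **q.e.d.**

An algorithm with parameter $\mu\in[0,1]$ will be called *$(\epsilon,C)$–sound* if, from any initial state and for any $\mu\ge\mu_H+2\epsilon$, it satisfies

$$\sum_{t=0}^{N-1}(g_t-\mu-\epsilon)\le C\qquad\text{for all }N\le T \tag{4}$$

with probability at least $1-T^{-2}$. For $\mu>1$, Equation (4) holds automatically, and we run the algorithm with parameter 1.

### 3.3 Using a Fixed Average Cost Estimate

The next proof separates noise from a monotone recursion, in the manner of Tsitsiklis (1994).

**Lemma 3** *With $\gamma=\epsilon^2/(6H\Lambda)$, greedy temporal–difference learning is $(\epsilon,C)$–sound for $C=12KH^2\Lambda/\epsilon^2$.*

**Proof:** Let $\tilde r(k)=\psi(r^*(k))$. Since $\psi$ is increasing, $J_{\tilde r}=\psi(J_{r^*})$. Define

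$$d_t^*=g_t-\mu_H+J_{r^*}(i_{t+1})-r^*(k_t),$$

$$\rho_t=g_t-\mu_H-\epsilon+J_{\tilde r}(i_{t+1})-\tilde r(k_t).$$

By (1), $E[d_t^*\mid\mathcal F_t]\le0$. For a cell $k$, put

$$X_t=\frac\kappa2\,1\{k_t=k\}\,\psi'(r^*(k))\,d_t^* .$$

Then $|X_t|\le\kappa H\le1/3$, and Lemma 1 gives $(\kappa/2)1\{k_t=k\}\rho_t\le X_t-X_t^2$. Apply Lemma 2 to every cell and starting time. With probability at least $1-KTe^{-\Lambda}\ge1-T^{-2}$,

$$\gamma\sum_{t=s}^{N-1}1\{k_t=k\}\rho_t\le\frac{2\gamma\Lambda}{\kappa}=\epsilon\qquad\text{for all }k\text{ and }s<N\le T .$$

We work on this event. The recursion

$$W_0(k)=0,\qquad W_{t+1}(k)=\max\left\{0,\ W_t(k)+\gamma1\{k_t=k\}\rho_t\right\}$$

then satisfies $0\le W_t(k)\le\epsilon$ for $t\le T$.

We claim that $r_t\le\tilde r+W_t$ componentwise. This holds at time 0. If it holds at time $t$, then $J_{r_t}\le J_{\tilde r}+\epsilon$. Since $\mu\ge\mu_H+2\epsilon$, we obtain $d_t\le\rho_t+\tilde r(k_t)-r_t(k_t)$, and so

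$$r_{t+1}(k_t)-\tilde r(k_t)\le(1-\gamma)W_t(k_t)+\gamma\rho_t\le W_{t+1}(k_t).$$

The other components are unchanged, which proves the claim. In particular, every weight is at most $2H$.

Next, let $v_t=J_{r_t}(i_t)$, which equals $r_t(k_t)$. We have

$$v_{t+1}\le J_{r_t}(i_{t+1})+\gamma .$$

Indeed, the update can raise the minimum at $i_{t+1}$ only if cell $k_t$ attains that minimum, and in that case $d_t=g_t-\mu\le1$. Hence $d_t\ge g_t-\mu-\gamma+v_{t+1}-v_t$. Summing, and using $v_0=0$,

$$\sum_{t=0}^{N-1}(g_t-\mu-\gamma)\le\frac1\gamma\left(\sum_k r_N(k)-\gamma v_N\right).$$

Because $v_N$ is one of the weights, the expression in parentheses combines the weights with nonnegative coefficients whose sum is at most $K$. It is therefore at most $2KH$. Since $\gamma\le\epsilon$ and $2KH/\gamma=C$, Equation (4) follows. **q.e.d.**

### 3.4 Balanced Weights

Let $G$ be the set of vectors in $[0,H]^K$ whose components are multiples of $\epsilon$. Chen et al. (2024) used balanced points to locate fixed points of maximum-norm contractions with few queries. We need a one–sided version of that idea.

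**Lemma 4** *For every nonzero measure $w\ge0$ on $G$, there exist $r\in[0,H]^K$ and nonnegative measures $w_1,\ldots,w_K$ of equal mass, with sum $w$, such that*

$$w_k(x)>0\quad\Longrightarrow\quad r(k)-x(k)=\max_l\,(r(l)-x(l)). \tag{5}$$

**Proof:** Normalize $w$ to have mass one, and consider

$$F(r)=\sum_{x\in G}w(x)\max_l\,(r(l)-x(l))-\frac1K\sum_l r(l).$$

This function is convex, piecewise linear, and bounded below by $-H$, so it has a minimizer $r\in\Re^K$. Zero is a subgradient there. This means that there are probability vectors $\alpha(x)$, supported on the maximizing components of $r-x$, with $\sum_xw(x)\alpha_k(x)=1/K$ for every $k$. Set $w_k(x)=w(x)\alpha_k(x)$.

Each $k$ is maximizing for some $x$, so $r(k)-r(l)\ge-H$ for all $k,l$. Adding a constant to all components of $r$ places it in $[0,H]^K$ and preserves (5). **q.e.d.**

The algorithm starts with the uniform probability measure $w$ on $G$ and proceeds in epochs. Let $\theta=\kappa/12$. Each epoch has three parts.

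1. Compute $r,w_1,\ldots,w_K$ as in Lemma 4, and set $y(k)=1$ for every $k$.

2. At each time $t$, act greedily for $r$, compute $d_t$ from (2) with $r_t=r$, and update
$$a_t=\theta\,\psi'(r(k_t))\,d_t,\qquad y(k_t)\leftarrow y(k_t)-a_t+4a_t^2 .$$
If now $y(k_t)<1/2$, *reject* cell $k_t$ by setting $y(k_t)=0$, and end the epoch. Also end it if the sum of $a_t^2$ over the epoch has reached $1/(32\Lambda)$.

3. Replace $w$ by $\sum_k y(k)w_k$.

The measure remains nonzero because $K\ge2$.

**Lemma 5** *If $H/T\le\epsilon\le1/\Lambda$, this algorithm is $(\epsilon,C)$–sound for $C=108K^2H\Lambda/\epsilon$.*

**Proof:** The restrictions on $\epsilon$ give

$$|G|\le(2T)^K\le e^{K\Lambda},\qquad |a_t|\le2\theta H\le\frac1{18\Lambda}.$$

Round $r^*$ down to a point $x^*\in G$. This point certifies $\mu_H+\epsilon$. Call cell $k$ *relevant* in an epoch if $w_k(x^*)>0$. If $k_t$ is relevant, (5) gives

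$$J_r(j)-J_{x^*}(j)\le r(k_t)-x^*(k_t)\qquad\text{for all }j .$$

Together with (1), this shows that

$$E[a_t\mid\mathcal F_t]\le0\qquad\text{whenever }k_t\text{ is relevant.} \tag{6}$$

We first show that relevant cells are unlikely to be rejected. Over an epoch, including its last step, $\sum a_t^2\le1/(16\Lambda)$. Rejection of cell $k$ requires $\sum1\{k_t=k\}a_t>1/2$. For $X_t=4\Lambda1\{k_t=k\}a_t$, it therefore requires

$$\sum(X_t-X_t^2)>2\Lambda-\Lambda=\Lambda .$$

There are at most $T$ epochs. By (6) and Lemma 2, the probability that a relevant cell is ever rejected is at most $KTe^{-\Lambda}=T^{-2}/2$.

We next show that $x^*$ keeps enough mass. Let $z=\sum_ky(k)w_k(x^*)$, and freeze $z$ just before the reset in the first rejection of a relevant cell. Its value does not change when a new epoch begins. Before a step, write

$$Y=z/w(x^*)\ge1/2,\qquad \beta=a_t\,w_{k_t}(x^*)/w(x^*).$$

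After the step, the new value $Y^+$ is at least $Y-\beta+4\beta^2$. Since $Y+\beta\ge1/4$,

$$(Y-\beta+4\beta^2)(Y+\beta)=Y^2+\beta^2\big(4(Y+\beta)-1\big)\ge Y^2 .$$

Thus $1/Y^+\le1/Y+\beta/Y^2$, and by (6), $1/z$ is a supermartingale. It starts at $|G|$, so it reaches $e^\Lambda|G|$ with probability at most $e^{-\Lambda}$.

Combining the two estimates, with probability at least $1-T^{-2}$ the total mass of $\sum_ky(k)w_k$ is at least $e^{-(K+1)\Lambda}$ at all times. We work on this event.

Fix $N\le T$. Let $E_1$ be the number of epochs that have ended in a rejection by time $N$, and $E_2$ the number that have ended otherwise. At a rejection, the discarded value of $y(k_t)$ is at least $1/4$. The measures $w_k$ have equal mass, so an epoch, complete or not, multiplies the total mass by at most

$$1-\frac1K\left(\sum_{t\text{ in the epoch}}(a_t-4a_t^2)+\frac14\,1\{\text{rejection}\}\right).$$

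Using $1-x\le e^{-x}$, we obtain

$$\sum_{t<N}(a_t-4a_t^2)+\frac{E_1}4\le K(K+1)\Lambda . \tag{7}$$

Finally, $6\theta=\kappa/2$ and $r(k_t)=J_r(i_t)$, so Lemma 1 gives

$$\theta\Big(g_t-\mu-\epsilon+\psi(J_r(i_{t+1}))-\psi(J_r(i_t))\Big)\le a_t-6a_t^2 .$$

The terms involving $\psi$ telescope within each epoch. Therefore

$$\theta\sum_{t<N}(g_t-\mu-\epsilon)\le\sum_{t<N}(a_t-6a_t^2)+\theta H(E_1+E_2+1).$$

Here $\theta H\le1/(36\Lambda)$ and $E_2\le32\Lambda\sum_{t<N}a_t^2$. By (7), the right–hand side is at most $K(K+1)\Lambda+1\le3K^2\Lambda$. Dividing by $\theta=\epsilon/(36H)$ proves (4). **q.e.d.**

### 3.5 Adapting the Estimate

We now remove the need to know $\mu_H$.

**Lemma 6** *Any $(\epsilon,C)$–sound algorithm can be run with restarts so that its regret is at most*

$$3\epsilon T+(C+1)(3\log_2T+5)+1 .$$

**Proof:** Put $D=C+1$. Number the steps from 1, and let stage $j=0,1,\ldots$ consist of steps $2^j,\ldots,2^{j+1}-1$. Begin with $\mu=0$, and apply two rules.

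1. If the sum of $g_t-\mu-\epsilon$ over the current run exceeds $C$ during stage $j$, abort the run and raise $\mu$ by $D/2^j$.

2. At the end of stage $j$, stop the current run and lower $\mu$ by $D/2^j$, but not below zero.

In either case, reinitialize the algorithm and continue from the current state. The second rule is not applied at time $T$.

After $N$ steps, let $A=\sum_{t<N}(g_t-\epsilon)-N\mu$, with the current value of $\mu$. Each run increases $A$ by at most $D$. If the run is aborted, the first rule then decreases $A$ by at least $D$, because $N\ge2^j$. Each stage has at most one other run, and the second rule increases $A$ by at most $2D$. At time $T$, therefore,

$$A\le3D(\log_2T+1).$$

Let $\bar\mu=\mu_H+2\epsilon$. There are at most $T$ runs, so with probability at least $1-1/T$, no run with $\mu\ge\bar\mu$ is aborted. On this event, induction shows that $\mu\le\bar\mu$ at the start of every stage, and that $\mu\le\bar\mu+D/2^j$ throughout stage $j$. At time $T$ this gives $T\mu\le T\bar\mu+2D$. Adding the bound on $A$ shows that the total cost is at most $T(\mu_H+3\epsilon)+D(3\log_2T+5)$. The exceptional event adds at most 1 to the expectation. **q.e.d.**

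### 3.6 A Lower Bound

The statistical part of the following argument is the standard one for bandits (Auer et al., 2002), repeated over rounds as in Besbes et al. (2014). The slowly exited states resemble those of Jaksch et al. (2010). The new step is the certificate, which fits all the rounds into $K$ fixed weights.

By the *slack* of a pair $(i,u)$ we mean the right–hand side of (1) minus its left–hand side.

**Lemma 7** *Let $K\ge32$, $H\ge1$, $T\ge8KH$, and $0<\omega\le H/4$. Define*

$$B_\omega=\min\left\{T,\ \omega T,\ (KH\omega T^2)^{1/3},\ K\sqrt{HT}\right\}.$$

*There is a finite family of problems, with the properties listed in Theorem 1(c), such that:*

*(a) In each problem, costs lie in $[1/4,3/4]$, and some $r\in[0,H]^K$ certifies $1/2$ with all slacks at most $\omega$.*

*(b) For a problem drawn uniformly from the family, every algorithm satisfies*

$$E\left[\sum_{t<T}g_t\right]-\frac T2\ge\frac{B_\omega}{4096\log_2K}.$$

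**Proof:** Choose $M=2^b$ with $K/8<M\le K/4$. Then $b\ge3$ and $K/(b+1)\ge8$. Set

$$\eta=\frac{B_\omega}{128T},\qquad m=\min\left\{\left\lfloor\frac\omega\eta\right\rfloor,\left\lfloor\frac K{4(b+1)}\right\rfloor\right\},\qquad n=\left\lfloor\frac T{4(b+1)m}\right\rfloor .$$

We have $\eta\le1/128$, $m\ge2$, and $m\eta\le\omega$. Since $T\ge8KH$,

$$n\ge8,\qquad mn\ge\frac T{8(b+1)}\ge8H. \tag{8}$$

Considering the two possible values of $m$ gives

$$n\eta^2\le\max\left\{\frac{T\eta^3}\omega,\ \frac{2T\eta^2}K\right\}\le\frac{KH}{8192}\le\frac{HM}{1024}. \tag{9}$$

*The problems.* Take a complete binary tree with $M$ leaves. A problem is specified by a sequence $x_1,\ldots,x_m$ of leaves, called *targets*. A state consists of a counter $\ell\in\{1,\ldots,mn\}$ and a position. The position is an internal node of the tree or one of the symbols $+$ and $-$. The *round* is $j=\lceil\ell/n\rceil$. The process starts at the root with $\ell=1$.

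At an internal node, the two actions are the two outgoing edges. An edge to another internal node leads there at cost $1/2$. An edge to a leaf is called *final*. For a final edge in round $j$, let $\chi=0$ if the leaf is $x_j$, and $\chi=1$ otherwise. In the latter case we call the choice a *mistake*. The edge increases the counter by one, unless it is already $mn$, and leads to

$$+\ \text{ with probability }\frac{1/2+2\eta\chi}H,\qquad -\ \text{ with probability }\frac{1/2-2\eta\chi}H,$$

and otherwise to the root. It costs $1/2-\eta$ if it starts a new round, and $1/2$ if not. At position $\pm$ there is a single action. It costs $1/2\pm1/4$, leads to the root with probability $1/H$, and otherwise leaves the state unchanged.

*The cells.* In round $j$, label an internal node $v$ by $v$ together with the number of targets among $x_1,\ldots,x_{j-1}$ that lie below $v$. Label the position $\pm$ by $(\pm,j)$. A cell consists of the states with a given label, together with one action.

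Each new round creates $b$ new node labels, so the number of cells is at most

$$2\big(M-1+b(m-1)\big)+2m\le2M+2(b+1)m\le K .$$

We number the cells round by round. The cells seen in round $j$ then depend only on $x_1,\ldots,x_{j-1}$. We may even reveal these past targets to the algorithm, along with the rule that assigns cells.

*The certificate.* For an edge $f$, let $\tau_j(f)$ be the first $l\ge j$ such that $f$ lies on the path from the root to $x_l$, with $\tau_j(f)=m+1$ if there is none. In round $j$, assign the weights

$$\frac H4+\eta\,\tau_j(f)\ \text{ to edge }f,\qquad \frac H4+\eta j\pm\frac H4\ \text{ to position }\pm . \tag{10}$$

These weights are constant on cells. Indeed, if a node has the same label in rounds $j<j'$, then none of $x_j,\ldots,x_{j'-1}$ lies below it, so $\tau_j(f)=\tau_{j'}(f)$ for both of its edges. The weights lie in $[0,H]$ because $m\eta\le H/4$.

At the root, $J_r=H/4+\eta j$. If $f$ is not final, $\tau_j(f)$ is the smaller of the values of $\tau_j$ on the two edges that follow it. Hence (1), with $\mu=1/2$, holds with equality on these edges. Direct substitution gives equality at $\pm$ as well.

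On a final edge $f$, the left–hand side of (1) is $1/2+H/4+\eta(j+\chi)$, whether or not a new round starts. The slack is $\eta(\tau_j(f)-j-\chi)$, which lies in $[0,m\eta]$. This proves (a).

*The number of mistakes.* Let the targets be independent and uniform, and continue the algorithm arbitrarily after time $T$. Condition on the history before round $j$. The target $x_j$ is still uniform.

Let $N_x$ be the number of times that leaf $x$ is chosen among the first $n$ final edges of this round. Let $P_x$ be the law of the observations up to the last of these choices when $x_j=x$. Let $P_0$ be the corresponding law when $\chi=1$ at every leaf.

The relative entropy of a final transition with $\chi=1$, with respect to one with $\chi=0$, is at most their chi–square divergence, which is $16\eta^2/H$. The chain rule and Pinsker's inequality give

$$E_x[N_x]\le E_0[N_x]+n\sqrt{8\eta^2E_0[N_x]/H}.$$

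Average over $x$, using $\sum_xE_0[N_x]=n$, concavity, and (9):

$$\frac1M\sum_xE_x[N_x]\le\frac nM+n\sqrt{\frac{8n\eta^2}{HM}}\le\frac n4 .$$

Thus the first $mn$ final edges include at least $3mn/4$ mistakes in expectation.

The mean time between visits to the root is $b+1$, whatever the actions. Since $mn(b+1)\le T/4$, Markov's inequality shows that all of these edges are taken before time $T$ with probability at least $3/4$. The expected number of mistakes before time $T$ is therefore at least $mn/2$.

*The cost of mistakes.* Let $h=\pm H/4$ at position $\pm$, and $h=0$ elsewhere. Then

$$E\left[g_t-\tfrac12+h(i_{t+1})-h(i_t)\mid\mathcal F_t\right]=\eta\,1\{\text{mistake}\}-\eta\,1\{\text{a new round starts}\}.$$

There are only finitely many rounds, so no policy has average cost below $1/2$. Consequently $\mu_H=1/2$ is the optimal average cost.

We also have $E[h(i_{t+1})\mid\mathcal F_t]\le(1-1/H)h(i_t)+\eta$, which gives $E[h(i_T)]\le\eta H$. Summing over $t$ and using (8),

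$$E\left[\sum_{t<T}g_t\right]-\frac T2\ge\eta\left(\frac{mn}2-m-H\right)\ge\frac{\eta mn}4\ge\frac{\eta T}{32(b+1)} .$$

Since $b+1\le\log_2K$, this proves (b). **q.e.d.**

### 3.7 Proof of Theorem 1

Since $K\le T$, the quantity $\Lambda$ is of order $\log T$.

For (a), take $\epsilon=(KH^2\Lambda^2/T)^{1/3}$. If $\epsilon\le1$, Lemmas 3 and 6 bound the regret by a constant multiple of $\epsilon T$. If $\epsilon>1$, every algorithm has regret at most $T<\epsilon T$.

For (b), take $\epsilon=\Lambda K\sqrt{H/T}$, which is at least $H/T$. If $\epsilon\le1/\Lambda$, Lemmas 5 and 6 bound the regret by a constant multiple of $\epsilon T$. Otherwise, every algorithm has regret at most $T\le\Lambda^2K\sqrt{HT}$.

For (c), apply Lemma 7 with $\omega=H/4$. Then $B_\omega$ is at least one quarter of the minimum in the theorem, and some problem in the family has at least the average regret. **q.e.d.**

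## 4 Approximation Error

We now express the results in terms of how well the basis functions fit the optimal differential costs.

### 4.1 A Definition of Error

Suppose that Bellman's equation

$$Q^*(i,u)=g(i,u)-\mu^*+\sum_jp_{ij}(u)\min_vQ^*(j,v) \tag{11}$$

has a solution, so that $\mu^*$ is the optimal average cost. We say that the problem has *span at most $H$ and error at most $\Delta$* if some solution takes values in $[0,H]$ and satisfies

$$\min_{r\in\Re^K}\ \max_{i,u}\,|Q^*(i,u)-r(k(i,u))|\le\Delta .$$

### 4.2 The Error Bound

**Theorem 2** *Let Assumption 1 hold, with $K\ge32$, $H\ge1$, and $T\ge8KH$. Consider the problems with span at most $H$ and error at most $\Delta$, with any finite number of actions.*

*(a) In every such problem, $\mu^*\le\mu_H\le\mu^*+2\Delta$. Hence the bounds of Theorem 1(a) and (b) apply to*

$$E\left[\sum_{t<T}g_t\right]-T(\mu^*+2\Delta), \tag{12}$$

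*and the algorithms need not know $\Delta$.*

*(b) There is an absolute constant $c_3>0$ such that, if $0<\Delta\le1/8$, then for every algorithm there is such a problem on which (12) is at least*

$$\frac{c_3}{\log K}\min\left\{\Delta T,\ (KH\Delta T^2)^{1/3},\ K\sqrt{HT}\right\}.$$

For fixed $H$ and $\Delta\in(0,1/8]$, the two parts agree in their dependence on $K$ and $T$, up to logarithms. Because the lower bound is positive, replacing 2 by any smaller constant in (12) makes its worst case grow linearly in $T$.

### 4.3 Proof of Theorem 2

For (a), choose $r$ within $\Delta$ of $Q^*$. Truncating its components to $[0,H]$ does not increase the error. Then $J_r(j)\le\min_vQ^*(j,v)+\Delta$, and (11) gives

$$g(i,u)+\sum_jp_{ij}(u)J_r(j)\le\mu^*+Q^*(i,u)+\Delta\le\mu^*+2\Delta+r(k(i,u)).$$

Thus $\mu_H\le\mu^*+2\Delta$. The inequality $\mu^*\le\mu_H$ holds because a greedy policy for $r^*$ has average cost at most $\mu_H$.

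For (b), take the family of Lemma 7 with $\omega=2\Delta$. Let $r$ be the certificate (10), and let $s(i,u)\in[0,2\Delta]$ be its slacks. Replace every action by $L$ numbered copies, all with the same cell and transition probabilities. Draw an index uniformly from $\{1,\ldots,L\}$. For every pair $(i,u)$, reduce the cost of the copy with this index by $2\Delta-s(i,u)$. Costs remain nonnegative because $2\Delta\le1/4$.

Put $\mu^*=1/2-2\Delta$, and define

$$Q^*=r(k(i,u))\ \text{ on the reduced copy},\qquad Q^*=r(k(i,u))+2\Delta-s(i,u)\ \text{ on the others.}$$

The minimum of $Q^*$ at each state is $J_r$, and (11) follows from the definition of slack. Adding $\Delta$ to every weight gives a vector within $\Delta$ of $Q^*$. By (10), the values of $Q^*$ are nonnegative and at most $\max\{H/4+3/4,\ H/2+1/2\}\le H$. The new problem therefore has span at most $H$ and error at most $\Delta$, and $\mu^*+2\Delta=1/2$.

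Compare a run on this problem with a run in which no cost is reduced. They can be coupled to agree until the chosen index is first used, which happens before time $T$ with probability at most $T/L$. Their expected costs differ by at most $T^2/L$. Lemma 7(b) applies to the second run, and taking $L$ large completes the proof. **q.e.d.**

## 5 Conclusion

With indicator basis functions, the time needed to come within $\epsilon$ of the certified average cost is, up to logarithms, $\min\{H/\epsilon,K\}$ times what a look–up table of the same size requires. When $K\ge H/\epsilon$, greedy temporal–difference learning with restarts achieves this while storing $O(K)$ numbers. In that range, additional memory and computation cannot improve the worst case by more than logarithmic factors. Mixing times play no role in these bounds.

We close with three remarks on scope.

1. The upper bounds use the model only through the inequality
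$$E[g_t+J_{r^*}(i_{t+1})\mid\mathcal F_t]\le\mu_H+r^*(k_t).$$
They hold unchanged for random costs in $[0,1]$, infinite state spaces, and transitions chosen by an unobserved opponent, provided that this inequality holds for some $r^*\in[0,H]^K$ and $\mu_H\in[0,1]$.

2. We do not know whether regret $K\sqrt{HT}$ can be attained in time polynomial in $K$ and $T$.

3. Our lower bounds use slack in Bellman's inequality, and say nothing new when $\Delta=0$. Whether the look–up table rate can be attained under exact representation remains open, as does the sharp dependence of (12) on small $\Delta$.
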